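\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\def\vx{{\bm{x}}} \def\vtheta{{\bm{\theta}}}
\def\mA{{\bm{A}}} \def\mC{{\bm{C}}} \def\mG{{\bm{G}}} \def\mH{{\bm{H}}}
\def\mJ{{\bm{J}}} \def\mM{{\bm{M}}} \def\mP{{\bm{P}}} \def\mQ{{\bm{Q}}}
\def\mR{{\bm{R}}} \def\mW{{\bm{W}}} \def\mX{{\bm{X}}} \def\mD{{\bm{\Delta}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Neural Feature Ansatz for Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
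The Neural Feature Ansatz (NFA) relates the first layer of a trained network to its average gradient outer product (AGOP). For linear networks with $L$ layers, Tansley, Massart and Cartis proved it with exponent $1/L$: exactly under balanced initialization, and asymptotically under weight decay $\lambda>0$. We obtain both results from one elementary inequality: the Frobenius distance from the first-layer Gram matrix to the $L$th root of the AGOP is at most the sum of the norms of the layer imbalances. Its proof expands two squared norms and compares them term by term. It needs no bound on the weights, no expansion of matrix powers and no continuity theorem for matrix roots. It also improves the error in the NFA from order $e^{-2\lambda t/L}$ to order $e^{-2\lambda t}$, with the best possible constant.
\end{abstract}

\section{Introduction}

A trained neural network responds more strongly to some input directions than to others. The Neural Feature Ansatz (NFA) of \citet{radhakrishnan} proposes that these directions can be read from the weights: the Gram matrix of the first layer should be proportional to a power of the average gradient outer product (AGOP). Its authors proved this for balanced two-layer linear networks. \citet{tansley} treated every depth $L$ and, with weight decay, every initialization. The exponent is then $1/L$.

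For balanced layers, the result is a short computation that goes back to \citet{arora18}; see also \citet{fang}. The work lies in the unbalanced case. There, \citet{tansley} bound the weights along the trajectory, expand powers of perturbed Gram matrices, and carry the errors through the remaining layers in a telescoping sum. This compares the AGOP with the $L$th \emph{power} of the Gram matrix. An estimate of the same kind, for bounded and nearly balanced layers, appears in \citet[Appendix~D]{arora19}. To reach the NFA itself one must still take $L$th roots. \citet{tansley} do so by quoting the H\"older inequality of \citet{wihler}, which divides the decay rate by $L$. Another approach to unbalanced layers is to approximate them by balanced ones \citep{razin}, at the cost of a square root of the imbalance.

In this work, we take the roots first. We show that passing backwards through a layer cannot increase the error in the NFA (Lemma~\ref{lem:layer}). The imbalances therefore simply add up, and none is ever multiplied by a weight matrix. This one lemma replaces the weight bound, the expansion of powers and the H\"older inequality, and it covers balanced and unbalanced initializations together. The estimate for $L$th powers follows in a few more lines. The saving concerns the general result; for exactly balanced layers alone, the classical computation remains the shorter one. Beyond calculus, our proofs use only the spectral theorem and basic properties of matrix norms.

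We are not aware of an earlier statement of Lemma~\ref{lem:layer}, but it has two close relatives. For positive semidefinite $\mH$ and $\mP$, it gives
\[
\|(\mH^{1/2}\mP^{k}\mH^{1/2})^{1/(k+1)}-\mH\|_F\le\|\mP-\mH\|_F .
\]
The inequality of \citet{furuta} compares the same matrices in the semidefinite order, when $\mP\succeq\mH$. \citet[Lemma~4.1]{zhang} proves the analogous Frobenius bound for $\mH^{s/2}\mP^{1-s}\mH^{s/2}$, $0<s<1$, where the fractional powers are taken before multiplying. Neither result is used below. Comparing entries in two eigenbases, as we do, is a standard device for the Frobenius norm; see, for example, \citet{bhatia}.

\paragraph{Notation:} The parameters $\vtheta$ consist of matrices $\mW_l\in\R^{d_{l+1}\times d_l}$, $1\le l\le L$, where $L\ge2$. Widths and ranks are arbitrary. A subscript $t$ denotes the value at time $t$, and is omitted inside proofs. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Positive semidefinite matrices are symmetric, and their roots are taken positive semidefinite. Results of \citet{tansley} are numbered as in the arXiv version.

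\section{Preliminaries}

\paragraph{The AGOP and the NFA.} The AGOP of a map $f$ with Jacobian $\mJ_f$, on data $\vx_1,\dots,\vx_N$, is $\mA_f=\frac1N\sum_i\mJ_f(\vx_i)^\top\mJ_f(\vx_i)$. The NFA with exponent $\alpha$ is the relation $\mW_1^\top\mW_1\propto\mA_f^{\alpha}$. For the linear network $f(\vx)=\mW_L\cdots\mW_1\vx$, the data play no role:
\begin{equation}
\mA_f=(\mW_L\cdots\mW_1)^\top(\mW_L\cdots\mW_1).
\end{equation}

\paragraph{Training dynamics.} Throughout, the loss $\Ls(\vtheta)$ is a differentiable function of the product $\mW_L\cdots\mW_1$, and the weights satisfy
\begin{equation}\label{eq:flow}
\dot{\mW}_{l,t}=-\frac{\partial\Ls(\vtheta_t)}{\partial\mW_{l,t}}-\lambda\mW_{l,t},\qquad t\ge0,
\end{equation}
with weight decay $\lambda\ge0$. Plain gradient flow is the case $\lambda=0$.

\section{The NFA for deep linear networks}

We begin with the quantities that control the error.

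\begin{definition}[Imbalance]
For $1\le l<L$, the $l$th imbalance is $\mD_l:=\mW_l\mW_l^\top-\mW_{l+1}^\top\mW_{l+1}$. Its initial value is $\mC_l:=\mD_{l,0}$, and $c_{\max}:=\max_l\|\mC_l\|_F$. The initialization is balanced if $c_{\max}=0$.
\end{definition}

The evolution of the imbalances is well known, and we include the usual proof.

\begin{lemma}[\citealp{arora18,du,kunin,kobayashi}]\label{lem:decay}
Under \eqref{eq:flow}, $\mD_{l,t}=e^{-2\lambda t}\mC_l$ for all $t\ge0$ and $1\le l<L$.
\end{lemma}

\begin{proof}
Let $\mM$ be the gradient of the loss with respect to the product $\mW_{l+1}\mW_l$. The gradients with respect to $\mW_l$ and $\mW_{l+1}$ are $\mW_{l+1}^\top\mM$ and $\mM\mW_l^\top$. Hence $\dot{\mW}_l\mW_l^\top-\mW_{l+1}^\top\dot{\mW}_{l+1}=-\lambda\mD_l$. Adding the transpose gives $\dot{\mD}_l=-2\lambda\mD_l$.
\end{proof}

The next lemma is the new step. For scalars, it holds because the weighted geometric mean $q=(w^2p^k)^{1/(k+1)}$ lies between $w^2$ and $p$. For matrices, we rescale the entries of $\mW$ so that the left-hand side vanishes, and check that this can only make the inequality harder to satisfy.

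\begin{lemma}[One layer does not increase the error]\label{lem:layer}
Let $\mW\in\R^{m\times n}$, and let $\mP,\mQ$ be positive semidefinite with $\mQ^{k+1}=\mW^\top\mP^k\mW$ for some integer $k\ge1$. Then
\begin{equation}
\|\mQ-\mW^\top\mW\|_F\le\|\mP-\mW\mW^\top\|_F .
\end{equation}
\end{lemma}

\begin{proof}
After orthogonal changes of basis in $\R^m$ and $\R^n$, we may assume $\mP=\diag(p_i)$ and $\mQ=\diag(q_j)$. Every $\mX\in\R^{m\times n}$ satisfies $\|\mX\mX^\top\|_F=\|\mX^\top\mX\|_F$, so the quartic terms cancel in
\begin{equation}\label{eq:phi}
\Phi(\mX):=\|\mP-\mX\mX^\top\|_F^2-\|\mQ-\mX^\top\mX\|_F^2
=\|\mP\|_F^2-\|\mQ\|_F^2+2\sum_{i,j}(q_j-p_i)\,x_{ij}^2 .
\end{equation}
Choose $x_{ij}=(p_i/q_j)^{k/2}w_{ij}$, with $x_{ij}=0$ when $q_j=0$. The hypothesis gives $\mX^\top\mX=\mQ$, so $\Phi(\mX)\ge0$. Moreover, $w_{ij}^2\ge x_{ij}^2$ when $q_j>p_i$, and $w_{ij}^2\le x_{ij}^2$ when $q_j<p_i$. (If $0=q_j<p_i$, then $p_i^kw_{ij}^2\le q_j^{k+1}$ forces $w_{ij}=0$.) Comparing term by term in \eqref{eq:phi} gives $\Phi(\mW)\ge\Phi(\mX)\ge0$.
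\end{proof}

Applying this lemma once per layer yields the NFA.

\begin{theorem}[NFA for deep linear networks, any initialization]\label{thm:main}
Under \eqref{eq:flow}, for every $\lambda\ge0$ and $t\ge0$,
\begin{equation}\label{eq:main}
\big\|(\mA_{f,t})^{1/L}-\mW_{1,t}^\top\mW_{1,t}\big\|_F
\le\sum_{l=1}^{L-1}\|\mD_{l,t}\|_F
\le(L-1)\,c_{\max}\,e^{-2\lambda t}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mJ_l=\mW_L\cdots\mW_l$ and $\mR_l=(\mJ_l^\top\mJ_l)^{1/(L-l+1)}$. For $l<L$ we have $\mR_l^{L-l+1}=\mW_l^\top\mR_{l+1}^{L-l}\mW_l$, so Lemma~\ref{lem:layer} and the triangle inequality give
\[
\|\mR_l-\mW_l^\top\mW_l\|_F
\le\|\mR_{l+1}-\mW_l\mW_l^\top\|_F
\le\|\mR_{l+1}-\mW_{l+1}^\top\mW_{l+1}\|_F+\|\mD_l\|_F .
\]
Since $\mR_1=\mA_f^{1/L}$ and $\mR_L=\mW_L^\top\mW_L$, chaining these bounds proves the first inequality. The second follows from Lemma~\ref{lem:decay}.
\end{proof}

For a balanced initialization, \eqref{eq:main} reads $\mW_{1,t}^\top\mW_{1,t}=(\mA_{f,t})^{1/L}$, which is Theorem~3.1 of \citet{tansley}. For $\lambda>0$, it implies their Corollary~3.1, whose bound is $\mathcal{O}(c_{\max}e^{-2\lambda t/L})$.

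\medskip
\noindent\textbf{Remark:} The first inequality in \eqref{eq:main} holds for arbitrary matrices, however they were trained. The proof of Lemma~\ref{lem:decay} is unchanged if the loss also depends on other parameters. Theorem~\ref{thm:main} therefore applies to the linear part of a network with a differentiable nonlinear head, a setting also considered by \citet{tansley}.

\subsection{Recovering the estimate for powers}

Theorem~3.2 of \citet{tansley} compares $L$th powers instead of roots. Their proof assumes, in their Lemma~A.1, that the loss is bounded below. We make the same assumption, and Example~\ref{ex:unbounded} shows that it cannot be dropped.

\begin{corollary}\label{cor:power}
Suppose that $\lambda>0$ and $\Ls\ge\Ls_{\mathrm{low}}$, and put $\rho:=\sum_l\|\mW_{l,0}\|_F^2+\frac{2}{\lambda}(\Ls(\vtheta_0)-\Ls_{\mathrm{low}})$. Under \eqref{eq:flow}, for every $t\ge0$,
\begin{equation}
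\big\|\mA_{f,t}-(\mW_{1,t}^\top\mW_{1,t})^L\big\|_F\le L(L-1)\,\rho^{L-1}\,c_{\max}\,e^{-2\lambda t}.
\end{equation}
\end{corollary}

\begin{proof}
Equation \eqref{eq:flow} is the gradient flow of $\Ls+\frac\lambda2\sum_l\|\mW_l\|_F^2$, which therefore does not increase. Thus $\|\mW_l\|_F^2\le\rho$ for every $l$, and both $\mR=\mA_f^{1/L}$ and $\mG=\mW_1^\top\mW_1$ have spectral norm at most $\rho$. Now apply \eqref{eq:main} to each term of $\mR^L-\mG^L=\sum_{j=0}^{L-1}\mR^j(\mR-\mG)\mG^{L-1-j}$.
\end{proof}

\noindent\textbf{Remark:} If only the bound $\mathcal{O}(c_{\max}e^{-2\lambda t})$ for powers is wanted, there is a shortcut: read the classical balanced computation as a congruence. Treat the entries of the weights as indeterminates, and work entrywise modulo the ideal generated by the entries of $\mD_1,\dots,\mD_{L-1}$. Downward induction from $\mJ_L=\mW_L$ gives
\[
\mJ_l^\top\mJ_l\equiv\mW_l^\top(\mW_{l+1}^\top\mW_{l+1})^{L-l}\mW_l
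\equiv\mW_l^\top(\mW_l\mW_l^\top)^{L-l}\mW_l=(\mW_l^\top\mW_l)^{L-l+1}.
\]
So each entry of $\mA_f-(\mW_1^\top\mW_1)^L$ is a combination of entries of the $\mD_l$, whose coefficients are fixed polynomials in the weights. These coefficients stay bounded because $\|\mW_l\|_F^2\le\rho$, and Lemma~\ref{lem:decay} gives the bound.

\section{Sharpness of the results}

Two networks of width one show the limits of these statements. The first shows that neither the rate nor the constant in Theorem~\ref{thm:main} can be improved, at any depth.

\begin{example}
Let $\Ls=\frac12(w_L\cdots w_1)^2$ and $c>0$, and set $w_{l,t}=e^{-\lambda t}\sqrt{(L-l)c}$. Since $w_{L,t}=0$, the product and the gradient of the loss vanish, so \eqref{eq:flow} holds. Every initial imbalance equals $c$, the AGOP is zero, and $w_{1,t}^2=(L-1)ce^{-2\lambda t}$. Both inequalities in \eqref{eq:main} are equalities for all $t\ge0$.
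\end{example}

The second shows that the estimate for powers can fail for a loss that is unbounded below, although Theorem~\ref{thm:main} still applies.

\begin{example}\label{ex:unbounded}
Let $L=2$, $\lambda>0$ and $\Ls=-2\lambda w_2w_1$. Then $w_{1,t}=e^{\lambda t}+e^{-3\lambda t}$ and $w_{2,t}=e^{\lambda t}-e^{-3\lambda t}$ solve \eqref{eq:flow}, and
\[
\big|(w_{2,t}w_{1,t})^2-w_{1,t}^4\big|=4e^{-2\lambda t}w_{1,t}^2\longrightarrow4\qquad\text{as }t\to\infty .
\]
\end{example}

\section{Conclusion}

The NFA for deep linear networks follows from two facts: each imbalance is multiplied by $e^{-2\lambda t}$ during training, and passing through a layer does not increase the error. Together they give the exact and asymptotic results of \citet{tansley} in one argument. They also show that, for a given $c_{\max}$, depth affects the worst-case error only through the factor $L-1$, and not through the rate of decay.

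\end{document}
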